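\documentclass[a4paper,10pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ead}{E^{\rm ad}}
\newcommand{\Fad}{F^{\rm ad}}
\newenvironment{proof}{\noindent {\it Proof.}}{\hspace*{\fill}$\Box$\\}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{The Choice of the Smoothing Density in Variational Inequalities of Second Kind: Sharp Error Estimates and Parameter Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friction parameters in variational inequalities of the second kind are often identified after the modulus function has been smoothed by convolution with a probability density. The classical error bound ${\cal O}(\eps^{1/2})$ does not distinguish between densities. Here we determine the worst-case error for every density, up to constants that depend neither on the density nor on $\eps$. The result covers scalar friction and Tresca friction in linear elasticity. In the scalar problem with square integrable loads, the exact order is $4/7$ for square root smoothing, $2/3$ for logistic smoothing and $1$ for the uniform density. We characterize the densities of first order and show that none of them gives a $C^2$ smoothing. We also find the best order for each degree of smoothness. Finally we prove that fitting the ellipticity and friction parameters to the data does not improve these orders.
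\end{abstract}

\begin{quote}
2020 Mathematics Subject Classification: 49J40, 49N45, 65K15, 74M10\\
Keywords and phrases: Tresca friction, smoothing density, quantile function, regularization error, order barrier, output least squares
\end{quote}

\section{Introduction}\label{sec:1}

This paper takes up the regularization procedure by which Gwinner \cite{Gwi20}, following \cite{Gwi18}, treats parameter identification in variational inequalities (VIs) of the second kind. The basic example, on a bounded domain $\Omega\subset\R^d$ $(d=2,3)$ with boundary $\Gamma$, asks for $u\in H^1(\Omega)$ with
\begin{equation}\label{model}
\int_\Omega e\,[\nabla u\cdot\nabla(v-u)+u(v-u)]+\int_\Gamma f\,(|v|-|u|)\ \ge\ \int_\Omega g\,(v-u)
\end{equation}
for all $v\in H^1(\Omega)$. To make the state differentiable in the ellipticity parameter $e$ and the friction parameter $f$, the modulus is replaced by a function $M_\eps$, obtained by convolution with a probability density $\rho$ at scale $\eps$; see \cite{CheMan,FacPan}. Any density of finite absolute mean is allowed in \cite{Gwi20}. Four examples are listed there, and all receive the same estimate $\|u_\eps-u\|_{H^1}={\cal O}(\eps^{1/2})$.

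We ask how the error really depends on $\rho$, and hence which density one should choose. Let $Q$ be the quantile function of $|X|$, where $X$ has density $\rho$, and let $\Delta(h)$ be the largest increment of $Q$ over an interval of length $h$ in $[0,1-h]$. For smooth $\Gamma$ and positive Lipschitz parameters, our main result gives
\[
\sup_{\|g\|_{L^2}\le1}\|u_\eps-u\|_{H^1}\ \asymp\
\sup_{0<4h^2\le r\le1}\ \min\Big\{h\sqrt r,\ \frac{\eps\Delta(h)}{\sqrt r}\Big\}.
\]
Here $\asymp$ denotes inequality in both directions up to constant factors. These factors are independent of $\rho$ and $\eps$. No assumption is made on the density or on the stick and slip zones.

The four densities of \cite{Gwi20} turn out to have the exact orders $2/3$, $4/7$, $1$ and $1$. Moreover, accuracy competes with the smoothness for which the regularization was introduced. No $C^2$ smoothing has first order. If $M_\eps'$ has a bounded $k$-th derivative, then the order is at most $2k/(3k-1)$, and this value is attained.

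The bound ${\cal O}(\eps^{1/2})$ is classical, see \cite{GLT}. The closest earlier results known to us concern the quadratic penalty method, whose counterpart for friction is the uniform density. For unilateral contact with $u\in H^{3/2+\nu}$, $0<\nu\le1/2$, Chouly and Hild \cite[Theorem 3.1]{ChoHil} proved the order $1/2+\nu$; see Dione \cite{Dio} for Tresca friction and Cantin and Hild \cite{CanHil} for normal compliance laws. Our formula reduces to $\eps^{1/2+\nu}$ for the uniform density, and we borrow from this work the idea of pairing the error in the boundary force with a regular trace. For the logarithmic barrier in the Signorini problem, Hansbo and Larson \cite{HanLar} prove the order $1/2$ and observe faster convergence in examples. For viscoplastic flow, Frigaard and Nouar \cite{FriNou} compare the accuracy of several particular regularizations. Burman, Kn\"oller, Oksanen and Rupp \cite{BKOR} analyse the recovery of the friction parameter for a fixed smooth friction law. In contrast to these works, we treat all densities at once and obtain matching lower bounds. For the usual densities these bounds persist when $e$ and $f$ are fitted to the data.

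Section 2 fixes the class of VIs and their regularization. Section 3 proves the two-sided estimate and draws the consequences for the choice of $\rho$. Section 4 turns to the identification problem, and a short outlook closes the paper.

\section{A class of variational inequalities and their regularization}\label{sec:2}

Let $\Omega$ be a bounded Lipschitz domain. The friction zone $D$ is either $\Gamma$ or a Lipschitz subdomain of $\Gamma$, and $\Gamma$ is $C^\infty$ near $\overline D$. Let $\Gamma_0\subset\Gamma$ be closed, possibly empty, and disjoint from $\overline D$. Put
\[
V=\{v\in H^1(\Omega,\R^n): v|\Gamma_0=0\},\qquad \gamma v=(Bv)|D,
\]
where $B:\overline\Omega\to\R^{m\times n}$ is Lipschitz and $BB^T=I$ on $D$. We write $\|\cdot\|$ for the norm of $V$, and $\|\cdot\|_\nu$ for the Sobolev--Slobodeckij norm of $H^\nu(D,\R^m)$, $0\le\nu\le1$. The map $\gamma:V\to H^{1/2}(D,\R^m)$ has a bounded right inverse: extend to $H^1(\Omega,\R^m)$, then multiply by $B^T$ and by a cut-off function.

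We assume that the bilinear form $t(e;\cdot,\cdot)$ and the friction parameter $f\in L^\infty(D)$ satisfy, with positive constants,
\begin{equation}\label{hyp}
\begin{aligned}
&|t(e;w,v)|\le\overline t\int_\Omega(|w|+|\nabla w|)(|v|+|\nabla v|),\\
&t(e;v,v)\ge\underline t\,\|v\|^2,\qquad \underline f\le f\le\overline f .
\end{aligned}
\end{equation}
For $l\in V^*$ let $u={\cal S}(e,f)\in V$ be the unique solution of
\begin{equation}\label{VI}
t(e;u,v-u)+\int_D f\,(|\gamma v|-|\gamma u|)\ \ge\ l(v-u),\quad\forall v\in V.
\end{equation}
Linear elasticity with Tresca friction is included, by Korn's inequality, when $\Gamma_0$ has positive measure: take $n=d$, $m=d-1$, and let the rows of $B$ be an orthonormal tangent frame on $D$. By the {\it model problem} we mean (\ref{model}) with $\Gamma$ of class $C^\infty$ and $e,f$ positive and Lipschitz on $\overline\Omega$ and $\Gamma$. There $n=m=1$, $B=1$ and $D=\Gamma$.

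As is well known \cite{GLT}, (\ref{VI}) holds if and only if there is a multiplier $\mu\in L^\infty(D,\R^m)$ with
\begin{equation}\label{mult}
t(e;u,v)+\int_D f\mu\cdot\gamma v=l(v)\quad\forall v\in V,\qquad |\mu|\le1,\quad \mu\cdot\gamma u=|\gamma u|.
\end{equation}
The multiplier is unique, since $\gamma$ has dense range in $L^2$.

Now let $\rho$ be any probability density on $\R$. For $s\in\R$ and $z\in\R^m$ define
\[
G(s)=\int_{-s}^s\rho,\qquad M_\eps(z)=\int_0^{|z|}G(s/\eps)\,ds,\qquad
G_\eps(z)=\nabla M_\eps(z)=G\Big(\frac{|z|}\eps\Big)\frac z{|z|},
\]
with $G_\eps(0)=0$. If $m=1$ and $\rho$ has finite absolute mean, $M_\eps$ is the smoothing function of \cite{Gwi20} up to an additive constant. Since $M_\eps$ is convex, the bounded continuous map $G_\eps$ is monotone. Thus there is a unique $u_\eps={\cal S}_\eps(e,f)\in V$ with
\[
t(e;u_\eps,v)+\int_D f\,G_\eps(\gamma u_\eps)\cdot\gamma v=l(v),\quad\forall v\in V,
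\]
and the error $w=u_\eps-u$ satisfies
\begin{equation}\label{err}
t(e;w,v)=\int_D f\,[\mu-G_\eps(\gamma u_\eps)]\cdot\gamma v,\quad\forall v\in V.
\end{equation}

The constants $c,C>0$ may depend on the geometry, on $B$, on $\nu$ and on the constants in (\ref{hyp}). In the model problem they may also depend on positive lower bounds and Lipschitz norms of $e,f$. They never depend on $\eps$, and they depend on $\rho$ only where we say so.

In the model problem, loads in $L^2$ correspond to multipliers in $H^{1/2}$. The first half of the next lemma is a variant of the regularity theorem of Brezis \cite{Bre}.

\begin{lemma}\label{loads}
In the model problem, $\|\mu\|_{1/2}\le C(1+\|g\|_{L^2})$. Conversely, every $\mu\in H^{1/2}(\Gamma)$ with $|\mu|\le1$ is the multiplier of a solution with $\gamma u=0$, for some load with $\|g\|_{L^2}\le C\|\mu\|_{1/2}$.
\end{lemma}

\begin{proof}
Taking $v=0$ in (\ref{model}) gives $\|u\|\le C\|g\|_{L^2}$. Let $\Theta_s$ be the flow of a smooth vector field $Y$ on $\overline\Omega$ tangent to $\Gamma$. By a change of variables, $u\circ\Theta_s$ solves a VI of the form (\ref{VI}). Since $e,f$ are Lipschitz, its bilinear form and its friction parameter differ from the original ones by ${\cal O}(|s|)$, in operator norm and in $L^\infty$ respectively. Its right-hand side $v\mapsto\int_\Omega g\,(v\circ\Theta_{-s})$ differs from $l$ by at most $C|s|\,\|g\|_{L^2}$ in $V^*$. Testing each VI with the solution of the other gives
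\[
\|u\circ\Theta_s-u\|\le C|s|(1+\|g\|_{L^2}).
\]
Hence $Y\cdot\nabla u\in H^1(\Omega)$. Finitely many fields $Y$ control all second derivatives except the twice normal one near $\Gamma$, which is controlled by the equation $-\nabla\cdot(e\nabla u)+eu=g$. So $\|u\|_{H^2}\le C(1+\|g\|_{L^2})$, and the first claim follows from $\mu=-e\,\partial_{\bf n}u/f$.

Conversely, the inverse trace theorem gives $u\in H^2\cap H^1_0$ with $\partial_{\bf n}u=-f\mu/e$ and $\|u\|_{H^2}\le C\|\mu\|_{1/2}$. Then (\ref{mult}) holds for $g=-\nabla\cdot(e\nabla u)+eu$.
\end{proof}

\section{The regularization error}\label{sec:3}

\subsection{The quantile function of the density}

For $0\le p<1$ and $0<h\le1/2$ put
\[
Q(p)=\min\{s\ge0:G(s)=p\},\qquad \Delta(h)=\sup_{0\le p\le1-2h}\,[Q(p+h)-Q(p)].
\]
The function $Q$ is strictly increasing and may have jumps. We have $0<\Delta(h)\le Q(1-h)$, and by subdividing intervals
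\begin{equation}\label{subadd}
\Delta(h)\le k\,\Delta(h/k),\qquad k=1,2,\dots
\end{equation}
For $0\le\nu\le1$ call a pair $(r,h)$ {\it admissible} if $0<r\le1$ and $0<h\le r^\nu/2$. Define
\begin{equation}\label{R}
R_\nu(\eps)=\sup_{(r,h)\ {\rm admissible}}\ \min\Big\{h\sqrt r,\ \frac{\eps\Delta(h)}{\sqrt r}\Big\},\qquad R=R_{1/2}.
\end{equation}
To motivate this, think of a stick zone where $\mu$ oscillates with amplitude $h$ and wavelength $r$. Admissibility keeps $\mu$ bounded in $H^\nu$. If the regularized force ignores the oscillation, its error in $H^{-1/2}$ is about $h\sqrt r$. If it follows the oscillation, the displacement may have to oscillate with amplitude $\eps\Delta(h)$, which costs $\eps\Delta(h)/\sqrt r$ in $H^{1/2}$.

We say that $\rho$ has {\it index} $\xi\in[-1,1]$ if $Q\in C^1[0,1)$ and $Q'(p)\asymp(1-p)^{-1-\xi}$. The normalization is that of the extreme value index in statistics. Integration gives $\Delta(h)\asymp h^{-\xi}$.

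\begin{proposition}\label{index}
Let $\rho$ have index $\xi$, and let $2\nu\xi\ge-1$. Then for $\eps\le1$, with constants depending on $\rho$,
\[
R_\nu(\eps)\asymp\eps^{\frac{1+2\nu}{2+2\nu(1+\xi)}};\qquad\mbox{in particular}\quad R(\eps)\asymp\eps^{\frac2{3+\xi}}.
\]
\end{proposition}

\begin{proof}
For the lower bound take $r^{1+\nu(1+\xi)}=\eps$ and $h=r^\nu/2$. For the upper bound let $(r,h)$ be admissible, and put $\delta=h\sqrt r$, $\kappa=2\nu/(1+2\nu)$. Then $h\le\delta^\kappa$, so the second entry in (\ref{R}) is at most $C\eps\,\delta^{\kappa(1-\xi)-1}$. This is nonincreasing in $\delta$, because $2\nu\xi\ge-1$. Hence the minimum is at most $C\eps^{1/(2-\kappa(1-\xi))}$, which is the claimed power.
\end{proof}

\subsection{An estimate from above}

We replace the inverse of $G_\eps$ by a Lipschitz map. Let $h$ be {\it dyadic}, that is, $h=2^{-j}$ with $j\ge1$. Let $\phi_h$ be the piecewise linear interpolant of $\eps Q$ at the nodes $0,h,\dots,1-h$, continued as a constant on $[1-h,\infty)$. Put
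\[
\Phi_h(p)=\phi_h(|p|)\,p/|p|\quad(p\in\R^m),\qquad\Phi_h(0)=0.
\]
This is the gradient of a convex function. The eigenvalues $\phi_h'(|p|)$ and $\phi_h(|p|)/|p|$ of its Jacobian lie in $[0,\eps\Delta(h)/h]$. So for every $L\ge\eps\Delta(h)/h$ the map $\Phi_h$ is $L$-Lipschitz, and by the Baillon--Haddad theorem \cite{BaiHad}
\begin{equation}\label{BH}
(\Phi_h(p)-\Phi_h(q))\cdot(p-q)\ge L^{-1}|\Phi_h(p)-\Phi_h(q)|^2 .
\end{equation}

\begin{lemma}\label{basic}
Let $h$ be dyadic and $0<\delta\le h$. Suppose that
\begin{equation}\label{cond}
\eps\,y\,\Delta(y)\le\delta^2\quad\mbox{for all } y\in[\delta,h].
\end{equation}
Then for every $\mu'\in H^{1/2}(D,\R^m)$,
\[
\|u_\eps-u\|\le C\Big(\delta+\frac\delta h\,\|\mu-\mu'\|_0+\|\Phi_h(\mu')\|_{1/2}\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{cond}) we may use $L=\delta^2/h^2$ in (\ref{BH}). At a point of $D$ write $z=\gamma u_\eps$ and $p=G_\eps(z)$. Let $\hat z$ be a unit vector with $z=|z|\hat z$. Put $\tilde p=p$ if $|p|\le1-2\delta$, and $\tilde p=\hat z$ otherwise. Then $|\tilde p|\le1$ and $|\tilde p-p|\le2\delta$.

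{\it Step 1: The pointwise inequality}
\begin{equation}\label{point}
(\mu-\tilde p)\cdot(z-\Phi_h(\mu'))\le9\delta^2+\frac L2|\mu-\mu'|^2 .
\end{equation}

Let $z^*=\min\{|z|,\eps Q(1-h)\}\,\hat z$. Then $z^*=\Phi_h(p')$ for some $p'=s\hat z$ with $0\le s\le1-h$. If $z=z^*$, then $s$ and $|p|$ lie between the same two neighbouring nodes. Otherwise $s=1-h\le|p|\le1$. In both cases $|p'-p|\le h$, hence $|p'-\tilde p|\le3h$. With $a=\Phi_h(p')-\Phi_h(\mu')$, inequality (\ref{BH}) gives
\begin{align*}
(\mu-\tilde p)\cdot(z^*-\Phi_h(\mu'))&\le(\mu-\mu'+p'-\tilde p)\cdot a-|a|^2/L\\
&\le\frac L4|\mu-\mu'+p'-\tilde p|^2\le\frac L2|\mu-\mu'|^2+\frac92\delta^2 .
\end{align*}
Since $|\mu|\le1$, the remaining term satisfies
\[
(\mu-\tilde p)\cdot(z-z^*)\le(1-|\tilde p|)(|z|-|z^*|).
\]
The right-hand side vanishes unless $z\ne z^*$ and $y:=1-|p|\in[2\delta,h]$. In that case put $y_i=2^{-i}h$ and choose $J\ge1$ with $y_J<y\le2y_J$. Then $y_J\ge\delta$ and $|z|<\eps Q(1-y_J)$. By (\ref{cond}),
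\[
|z|-|z^*|\le\eps\sum_{i=1}^J\Delta(y_i)\le\sum_{i=1}^J\frac{\delta^2}{y_i}\le\frac{4\delta^2}y .
\]
So the remaining term is at most $4\delta^2$, and (\ref{point}) follows.

{\it Step 2: The energy estimate}

Choose $v\in V$ with $\gamma v=\Phi_h(\mu')$ and $\|v\|\le C\|\Phi_h(\mu')\|_{1/2}$. Testing (\ref{err}) with $w-v$ gives
\begin{align*}
t(e;w,w-v)={}&\int_D f(\mu-\tilde p)\cdot(z-\Phi_h(\mu'))-\int_D f(\mu-\tilde p)\cdot\gamma u\\
&+\int_D f(\tilde p-p)\cdot\gamma(w-v).
\end{align*}
By (\ref{mult}) we have $(\mu-\tilde p)\cdot\gamma u\ge0$. Therefore
\[
\underline t\,\|w\|^2\le C\big(\|w\|\,\|v\|+\delta^2+L\|\mu-\mu'\|_0^2+\delta\|w\|+\delta\|v\|\big),
\]
and Young's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{upper}
Let $0\le\nu\le1/2$ and $\mu\in H^\nu(D,\R^m)$. Then for every $\rho$ and $\eps$,
\[
\|u_\eps-u\|\le C\,(1+\|\mu\|_\nu)\,R_\nu(\eps).
\]
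The same holds for $1/2<\nu\le1$, with $C$ depending on $\rho$, if $\rho$ has index $\xi>-1/(2\nu)$.
\end{proposition}

\begin{proof}
Put $\delta=2R_\nu(\eps)$. Equation (\ref{err}) always gives $\|w\|\le C$, so we may assume $\delta\le1/64$. Define $r$ by $r^{\nu+1/2}=\delta$, and let $h$ be dyadic with $r^\nu/4<h\le r^\nu/2$. Then $\sqrt r\le1/4$, so $\delta\le h$.

For $y\in[\delta,h]$ the number $r'=\delta^2/y^2$ lies in $[r,1]$, so $(r',y)$ is admissible. Its first entry in (\ref{R}) is $\delta>R_\nu(\eps)$. Hence its second entry $\eps y\Delta(y)/\delta$ is at most $R_\nu(\eps)$. This proves (\ref{cond}).

Let $\nu\le1/2$. By interpolation between $L^2$ and $H^{1/2}$ there is $\mu'$ with
\[
\|\mu-\mu'\|_0+\sqrt r\,\|\mu'\|_{1/2}\le Cr^\nu\|\mu\|_\nu .
\]
The map $\Phi_h$ vanishes at $0$ and has Lipschitz constant at most $\delta^2/h^2\le16r$. Thus $\|\Phi_h(\mu')\|_{1/2}\le C\delta\|\mu\|_\nu$, and Lemma \ref{basic} gives the claim.

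Let $\nu>1/2$ and take $\mu'=\mu$. With $\Phi_1:=0$, write $\Phi_h$ as the sum of $\Phi_y-\Phi_{2y}$ over all dyadic $y\ge h$. Each difference is bounded by $2\eps\Delta(y)$ and, by (\ref{subadd}), has Lipschitz constant at most $2\eps\Delta(y)/y$. Composition with $\mu$ and interpolation between $L^2$ and $H^\nu$ give
\[
\|\Phi_h(\mu)\|_{1/2}\le C(1+\|\mu\|_\nu)\sum_{y\ge h}\eps\Delta(y)\,y^{-1/(2\nu)} .
\]
Since $\Delta(y)\asymp y^{-\xi}$ and $\xi+1/(2\nu)>0$, the sum is bounded by a multiple of the term with $y=h$. By (\ref{cond}) that term is at most $\delta^2h^{-1-1/(2\nu)}\le C\delta$. Lemma \ref{basic} applies again.
\end{proof}

\subsection{An estimate from below}

Fix a nonempty relatively open set $D_0\subset D$. In this subsection constants may also depend on $D_0$. For all $\ell\le\ell_0$, with $\ell_0\le1$ small enough, we can choose at least $c\,\ell^{1-d}$ disjoint balls of radius $12\ell$ that are centred on $D_0$ and meet $\Gamma$ only in a fixed compact subset of $D_0$. We call their intersections with $\Omega$ {\it cells}.

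Inside each of these balls choose three disjoint balls of radius $2\ell$ centred on $D_0$. The concentric balls of radius $\ell$ are the three {\it probes} of the cell. For $i=1,2,3$ let $b_i$ be a smooth function with values in $[0,1]$ that equals $1$ on the $i$-th probe of every cell and is supported in the corresponding balls of radius $2\ell$. Using boundary normal coordinates, we arrange that
\[
|\nabla b_i|\le C\ell^{-1},\qquad|\nabla^2b_i|\le C\ell^{-2},\qquad\partial_{\bf n}b_i=0\ \mbox{ on }\Gamma .
\]

The next lemma turns smallness of the error into pointwise information on the graph of $G_\eps$. It uses Minty's parametrization of a monotone graph \cite{Min} and needs no maximum principle.

\begin{lemma}\label{cell}
For every $w\in V$ there are a cell and a vector $a_0\in\R^m$ with the following property. Consider one of the probes of this cell. Suppose that $\bar u,\bar\mu\in\R^m$ and $\theta\ge0$ satisfy
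\begin{equation}\label{local}
\Big|t(e;w,v)-\int_D f\,[\bar\mu-G_\eps(\bar u+\gamma w)]\cdot\gamma v\Big|\le\theta\big(\|v\|_{L^1(\Omega)}+\ell\|\gamma v\|_{L^1(D)}\big)
\end{equation}
for all $v\in V$ supported in that probe. Then there is $z\in\R^m$ with
\[
|z-\bar u-a_0|=\ell\,|G_\eps(z)-\bar\mu|\le C\big(\sqrt\ell\,\|w\|+\theta\ell^2\big).
\]
\end{lemma}

\begin{proof}
The cells are disjoint, so one of them, say $\omega$, satisfies $\|w\|_{H^1(\omega)}\le C\ell^{(d-1)/2}\|w\|$. Let $a_0$ be the mean of $Bw$ over $\omega$. Put $\tilde w=Bw-a_0$ and $\sigma=\sqrt\ell\,\|w\|+\theta\ell^2$. The cells are uniformly bi-Lipschitz images of half balls. So the scaled Poincar\'e and trace inequalities give
\[
\|w\|_{H^1(\omega)}+\|\nabla\tilde w\|_{L^2(\omega)}+\ell^{-1}\|\tilde w\|_{L^2(\omega)}+\ell^{-1/2}\|\tilde w\|_{L^2(D\cap\partial\omega)}\le C\ell^{d/2-1}\sigma .
\]
The radial map $z\mapsto z+\ell G_\eps(z)$ is onto. Choose $z$ with $z+\ell G_\eps(z)=\bar u+a_0+\ell\bar\mu$, and put
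\[
a=\bar u+a_0-z=\ell\,(G_\eps(z)-\bar\mu).
\]
Let $0\le\chi\le1$ be supported in the probe and equal to $1$ on the concentric ball of radius $\ell/2$, with $|\nabla\chi|\le C/\ell$. Take $v=\chi B^T(\tilde w+a)$. Then $\gamma v=\chi(\bar u+\gamma w-z)$. By monotonicity of $G_\eps$, the integral in (\ref{local}) is at most
\[
\int_D f\,[\bar\mu-G_\eps(z)]\cdot\gamma v=-\frac1\ell\int_D f\chi\,a\cdot(a+\tilde w)\le\ell^{d-2}\big(-c|a|^2+C\sigma|a|\big).
\]
On the other hand,
\[
\|v\|\le C\ell^{d/2-1}(\sigma+|a|),\qquad\|v\|_{L^1(\Omega)}+\ell\|\gamma v\|_{L^1(D)}\le C\ell^d(\sigma+|a|).
\]
Hence, by (\ref{hyp}), both $|t(e;w,v)|$ and the right-hand side of (\ref{local}) are at most $C\ell^{d-2}\sigma(\sigma+|a|)$. We conclude that $|a|^2\le C\sigma(\sigma+|a|)$, that is, $|a|\le C\sigma$.
\end{proof}

\begin{proposition}\label{lower}
Let $0\le\nu\le1$ and $\eta>0$. There is $c=c(D_0,\eta)>0$ with the following property. For every $\rho$ and $\eps$ there are a vector $\mu_-\in\R^m$ and a smooth function $\psi$ with compact support in $D_0$, satisfying
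\[
|\mu_-|\le1,\qquad|\mu_-+\psi|\le1,\qquad\|\psi\|_\nu\le\eta,
\]
such that $\|u_\eps-u\|\ge cR_\nu(\eps)$ for every load for which $\gamma u=0$ and $\mu=\mu_-+\psi$ on $D_0$.
\end{proposition}

\begin{proof}
Let $k$ be a positive integer, fixed below. Take an admissible pair that realizes at least half of the supremum in (\ref{R}), and divide its second component by $k$. By (\ref{subadd}) we obtain a pair $(r,h)$ with
\begin{equation}\label{pair}
h\le\frac{r^\nu}{2k},\qquad\min\Big\{h\sqrt r,\frac{\eps\Delta(h)}{\sqrt r}\Big\}\ge\frac{R_\nu(\eps)}{2k}.
\end{equation}
Choose $p\in[0,1-2h]$ with $Q(p+h)-Q(p)\ge\Delta(h)/2$, and a unit vector ${\bf i}\in\R^m$. With $\ell=\ell_0r$ put
\[
\mu_+=(p+2h){\bf i},\qquad
\mu_-=\begin{cases}(p-h){\bf i},&p\ge h,\\-h{\bf i},&p<h,\end{cases}\qquad
\psi=(\mu_+-\mu_-)\,b_1 .
\]
Then $|\mu_\pm|\le1$, so $|\mu_-+\psi|\le1$. As $|\mu_+-\mu_-|\le4h$, interpolation gives $\|\psi\|_\nu\le Ch\ell^{-\nu}\le C/k$. Fix $k$, independently of $\rho$ and $\eps$, so that this is at most $\eta$.

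By (\ref{err}), condition (\ref{local}) holds with $\theta=0$ and $\bar u=0$, where $\bar\mu=\mu_+$ on the first probe and $\bar\mu=\mu_-$ on the second. Lemma \ref{cell} gives points $z_\pm$ such that, with $p_\pm=G_\eps(z_\pm)$ and $\sigma=C\sqrt\ell\,\|w\|$,
\[
|z_+-z_-|\le2\sigma,\qquad|p_\pm-\mu_\pm|\le\sigma/\ell .
\]
Suppose that $\sigma<h\ell$. Then $p+h<p_+\cdot{\bf i}\le|p_+|<p+3h$. Therefore $|z_+|\ge\eps Q(p+h)$ and $z_+\cdot{\bf i}\ge|z_+|/3$. If $p\ge h$, then $|p_-|<p$, so $|z_-|\le\eps Q(p)$. If $p<h$, then $p_-\cdot{\bf i}<0$, so $z_-\cdot{\bf i}<0$. In both cases $|z_+-z_-|\ge\eps\Delta(h)/6$.

Thus $\sigma\ge\min\{h\ell,\eps\Delta(h)/12\}$ in any case. Divide by $\sqrt\ell$ and use (\ref{pair}).
\end{proof}

\subsection{The two-sided estimate}

We can now prove the main result. In it the constants also depend on $K$.

\begin{theorem}\label{main}
\begin{enumerate}
\item Let $0\le\nu\le1/2$ and $K>0$. There are $c,C>0$ such that for every probability density $\rho$ and every $\eps>0$,
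\begin{equation}\label{two}
cR_\nu(\eps)\le\sup\{\|u_\eps-u\|:\ l\in V^*,\ \|\mu\|_\nu\le K\}\le CR_\nu(\eps).
\end{equation}
\item Estimate (\ref{two}) also holds for $1/2<\nu\le1$ and $K>|D|^{1/2}$, with $C$ depending on $\rho$, if $\rho$ has index $\xi>-1/(2\nu)$.
\item In the model problem, for every $K>0$, with constants independent of $\rho$ and $\eps$,
\[
cR(\eps)\le\sup\{\|u_\eps-u\|:\ \|g\|_{L^2}\le K\}\le CR(\eps).
\]
\item In the model problem, fix $\rho$, $K>0$ and a positive function $\vartheta$ with $\vartheta(\eps)\to0$ as $\eps\to0$. Then there is a single load with $\|g\|_{L^2}\le K$ and
\[
\limsup_{\eps\to0}\frac{\|u_\eps-u\|}{\vartheta(\eps)R(\eps)}=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{upper} and Lemma \ref{loads}. For the lower bounds, note that every measurable $\mu$ with $|\mu|\le1$ is the multiplier of the solution $u=0$ for the load $l(v)=\int_Df\mu\cdot\gamma v$.
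\begin{enumerate}
\item Points of $\R^d$ have zero $H^1$ capacity. Taking traces, we find in any open part of $D$, for any $\eta>0$, a compactly supported function $0\le\zeta\le1$ with $\|\zeta\|_{1/2}\le\eta$ that equals $1$ on some nonempty open set $D_0$. Apply Proposition \ref{lower} and put $\mu=\zeta\mu_-+\psi$. Then $|\mu|\le1$ and $\|\mu\|_\nu\le C\eta\le K$ for small $\eta$.
\item Argue in the same way with $\zeta=1$ and $\eta=K-|D|^{1/2}$.
\item Use the multiplier of part 1 with $\nu=1/2$, and the load from Lemma \ref{loads}.
\item Choose functions $\zeta_j$, $j\ge1$, as in part 1, with disjoint supports, with $\|\zeta_j\|_{1/2}\le2^{-j}\eta$, and equal to $1$ on open sets $D_j$. Let $c_j=c(D_j,2^{-j}\eta)$, and choose $\eps_j\to0$ with $\vartheta(\eps_j)\le c_j/j$. Let $\mu_{-,j}$ and $\psi_j$ be given by Proposition \ref{lower} for $D_j$ and $\eps_j$. Then $\mu=\sum_j(\zeta_j\mu_{-,j}+\psi_j)$ satisfies $|\mu|\le1$ and $\|\mu\|_{1/2}\le2\eta$. For small $\eta$, Lemma \ref{loads} gives a load with $\|g\|_{L^2}\le K$. For this load
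\[
\|u_{\eps_j}-u\|\ge c_jR(\eps_j)\ge j\,\vartheta(\eps_j)R(\eps_j)\quad\mbox{for all }j.
\]
\end{enumerate}
\end{proof}

\subsection{Choosing the density}

By Theorem \ref{main}, questions on the worst-case error for $L^2$ loads become questions on $R$. In the following corollary $M_\eps$ is regarded as a function of one variable.

\begin{corollary}\label{choice}
\begin{enumerate}
\item $R(\eps)={\cal O}(\eps)$ if and only if there are $s_0,c_0>0$ such that $\rho(s)+\rho(-s)$ is at least $c_0$ a.e.\ on $(0,s_0)$ and vanishes a.e.\ on $(s_0,\infty)$. In all other cases $R(\eps)/\eps\to\infty$ as $\eps\to0$. This is so, in particular, whenever $M_\eps\in C^2(\R)$.
\item $R(\eps)={\cal O}(\eps^{1/2})$ if and only if $\sup_{s>0}s\,(1-G(s))<\infty$.
\item Let $k\ge1$, $M_\eps'\in W^{k,\infty}(\R)$ and $\Lambda=\|M_\eps^{(k+1)}\|_\infty$. Then
\[
R(\eps)\ge c_k\min\{1,\Lambda^{-2/(3k-1)}\},
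\]
where $c_k>0$ depends only on $k$. For a fixed density of this smoothness the order is therefore at most $2k/(3k-1)$. This order is attained by the density proportional to $(1-s^2)^{k-1}$ on $(-1,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The choice $r=4h^2$ in (\ref{R}) gives
\begin{equation}\label{Rlow}
R(\eps)\ge\min\{2h^2,\ \eps\Delta(h)/(2h)\},\qquad0<h\le1/2 .
\end{equation}
\begin{enumerate}
\item Let $L=\sup_h\Delta(h)/h\in(0,\infty]$. This is the Lipschitz constant of $Q$ on $[0,1)$. Admissible pairs have $\sqrt r\ge2h$, so $R(\eps)\le L\eps/2$. Together with (\ref{Rlow}) this gives $R(\eps)/\eps\to L/2$. Now $L<\infty$ if and only if $G$ reaches the value $1$ at a finite point $s_0$ and its difference quotients on $[0,s_0]$ are bounded away from zero. Since $G'(s)=\rho(s)+\rho(-s)$, this is the stated condition. It makes $G'$ discontinuous at $s_0$.
\item The minimum in (\ref{R}) is at most $(\eps h\Delta(h))^{1/2}$. For $s=Q(1-h)$ we have $h\Delta(h)\le s(1-G(s))$, which proves sufficiency. Conversely, let $R(\eps)\le A\sqrt\eps$. As $R\le1/2$, we may assume this for all $\eps>0$. Taking $r=1$ and $\eps=h/\Delta(h)$ gives $\Delta(h)\le A^2/h$. Hence
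\[
Q(1-2^{-j})\le\sum_{i=1}^j\Delta(2^{-i})\le A^22^{j+1}.
\]
So $1-G(A^22^{j+1})\le2^{-j}$ for all $j$, which proves necessity.
\item The Landau--Kolmogorov inequality on a half-line states that $\|y'\|_\infty\le C_k\|y\|_\infty^{1-1/k}\|y^{(k)}\|_\infty^{1/k}$. Apply it to $y=1-M_\eps'$ on $[\eps Q(1-2h),\infty)$, where $0\le y\le2h$. There $y$ drops by $h$ over an interval of length at most $\eps\Delta(h)$. Thus $\eps\Delta(h)\ge c_k'(h/\Lambda)^{1/k}$. Insert $h=\frac12\min\{1,\Lambda^{-1/(3k-1)}\}$ in (\ref{Rlow}) to obtain the lower bound. For a fixed density, $\Lambda=\eps^{-k}\|G^{(k)}\|_\infty$.

The stated density has $G\in W^{k,\infty}(\R)$, with $G'(s)\asymp(1-s)^{k-1}$ and $1-G(s)\asymp(1-s)^k$ on $[0,1)$. So its index is $-1/k$, and Proposition \ref{index} applies.
\end{enumerate}
\end{proof}

\begin{example}\rm
The first three rows below contain the four densities $\rho_1,\dots,\rho_4$ of \cite{Gwi20}. The last column is the exact worst-case order $2/(3+\xi)$ for $\nu=1/2$.
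\[
\begin{array}{l|l|l|c|c}
\mbox{density}&G(s)\ \mbox{ where } 0\le G<1&Q'(p)&\xi&\mbox{order}\\\hline
\rho_1\ \mbox{(logistic)}&\tanh(s/2)&2(1-p^2)^{-1}&0&2/3\\
\rho_2\ \mbox{(square root)}&s/\sqrt{s^2+4}&2(1-p^2)^{-3/2}&1/2&4/7\\
\rho_3,\rho_4\ \mbox{(uniform)}&2s,\ \ s&1/2,\ \ 1&-1&1\\
\mbox{triangular}&1-(1-s)^2&\frac12(1-p)^{-1/2}&-1/2&4/5\\
\mbox{Cauchy}&\frac2\pi\arctan s&\frac\pi2\cos^{-2}(\pi p/2)&1&1/2
\end{array}
\]
Even for multipliers in $H^1(D)$, the worst-case orders of $\rho_1$ and $\rho_2$ are only $3/4$ and $3/5$. For $\nu=0$ all rows have the classical order $1/2$. By Corollary \ref{choice}, the order $4/5$ is optimal among Lipschitz densities. The order $2/3$ is optimal among densities all of whose derivatives are bounded, a class that contains the $C_0^\infty$ mollifiers.
\end{example}

\section{The identification problem}\label{sec:4}

We return to the model problem. Let $\Ead\subset\hat E$ and $\Fad\subset\hat F$ be nonempty feasible sets in Hilbert spaces $\hat E,\hat F$, as in \cite{Gwi20}. We assume that their elements have uniformly bounded Lipschitz norms and a common positive lower bound. For an observation $\tilde u\in V$ and weights $\alpha,\beta\ge0$ consider
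\[
(OP)_\eps\qquad\min_{(e,f)\in\Ead\times\Fad}\ \frac12\|{\cal S}_\eps(e,f)-\tilde u\|^2+\frac\alpha2\|e\|_{\hat E}^2+\frac\beta2\|f\|_{\hat F}^2 ,
\]
and the problem $(OP)$ with ${\cal S}$ in place of ${\cal S}_\eps$. Existence of minimizers and their subsequential convergence are treated in \cite{Gwi20}. Our upper bound adds rates for the optimal values and the states.

\begin{corollary}\label{op}
Let $\|g\|_{L^2}\le K$. The infima of $(OP)_\eps$ and $(OP)$ differ by at most $C(1+\|\tilde u\|)R(\eps)$. If $(\bar e,\bar f)$ solves $(OP)_\eps$ and $\|\tilde u-{\cal S}(e^\dagger,f^\dagger)\|\le\eta$ for a feasible pair $(e^\dagger,f^\dagger)$, then
\[
\|{\cal S}(\bar e,\bar f)-{\cal S}(e^\dagger,f^\dagger)\|\le2\eta+\big(\alpha\|e^\dagger\|_{\hat E}^2+\beta\|f^\dagger\|_{\hat F}^2\big)^{1/2}+CR(\eps).
\]
\end{corollary}

\begin{proof}
Uniformly on $\Ead\times\Fad$, both solution maps are bounded, and $\|{\cal S}_\eps-{\cal S}\|\le CR(\eps)$ by Theorem \ref{main}. This gives the first claim. For the second, compare the objective of $(OP)_\eps$ at $(\bar e,\bar f)$ and at $(e^\dagger,f^\dagger)$, and use the triangle inequality.
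\end{proof}

One might hope that the optimization absorbs the regularization error, for instance by raising $f$ where the smoothed law lets the body creep. In the worst case this gains no more than a constant factor, even with exact data and $\alpha=\beta=0$.

\begin{theorem}\label{refit}
Let $\rho$ have index $\xi\in[-1,1]$, and let $(e^\dagger,f^\dagger)\in\Ead\times\Fad$ be smooth. There is $K_0$ such that for every $K\ge K_0$ and all small $\eps$,
\[
\sup_{\|g\|_{L^2}\le K}\ \inf_{(e,f)\in\Ead\times\Fad}\|{\cal S}_\eps(e,f)-{\cal S}(e^\dagger,f^\dagger)\|\ \asymp\ \eps^{\frac2{3+\xi}} .
\]
The constants may depend on $\rho$, $K$, $(e^\dagger,f^\dagger)$ and the feasible sets.
\end{theorem}

\begin{proof}
For the upper bound take $(e,f)=(e^\dagger,f^\dagger)$. For the lower bound we construct a state that samples the corner of the friction law in every cell. Put $h=\eps^{1/(3+\xi)}$ and $\ell=h^2$, and use the cells of Section 3.3 with $D_0=\Gamma$.

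{\it Step 1: The load}

Fix $u^0\in C^\infty(\overline\Omega)$ with $u^0=0$ and $-e^\dagger\partial_{\bf n}u^0=f^\dagger$ on $\Gamma$. Define
\[
u^\dagger=h^3b_1+(1-hb_3)u^0,\qquad g_e=-\nabla\cdot(e\nabla u^\dagger)+eu^\dagger,\qquad g=g_{e^\dagger}.
\]
The $b_i$ are supported in a boundary strip of volume ${\cal O}(h^2)$. In this strip $|u^0|\le Ch^2$, hence $|\nabla^2u^\dagger|\le C/h$. So $\|g\|_{L^2}\le K_0$, with $K_0$ independent of $\eps$.

On $\Gamma$ we have $u^\dagger=h^3b_1\ge0$ and $-e^\dagger\partial_{\bf n}u^\dagger=f^\dagger\mu^\dagger$, where $\mu^\dagger=1-hb_3\in[0,1]$. Since $b_1b_3=0$, conditions (\ref{mult}) hold. Thus $u^\dagger={\cal S}(e^\dagger,f^\dagger)$.

{\it Step 2: Three points on the graph of $G_\eps$}

Let $(e,f)$ be feasible. Put $w={\cal S}_\eps(e,f)-u^\dagger$ and $\lambda=ef^\dagger/(e^\dagger f)$. Green's formula gives
\[
t(e;w,v)=\int_\Gamma f\,[\lambda\mu^\dagger-G_\eps(u^\dagger+w)]\,v+\int_\Omega(g-g_e)\,v,\quad\forall v\in V.
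\]
Consider the cell selected by Lemma \ref{cell}. On its three probes, $u^\dagger$ equals $h^3+u^0$, $u^0$ and $(1-h)u^0$ respectively, so $|g-g_e|\le C$ there. On the boundary part of the cell, $|\lambda-\lambda_0|\le C\ell$ for a constant $\lambda_0\in[c,C]$. Hence (\ref{local}) holds on the three probes with $\theta\le C$ and
\[
(\bar u,\bar\mu)=(h^3,\lambda_0),\qquad(0,\lambda_0),\qquad(0,\lambda_0(1-h)).
\]
The lemma gives points $z_i$ and $p_i=G_\eps(z_i)$, $i=1,2,3$, such that, with $\tau=C(\|w\|/h^2+h)$,
\begin{equation}\label{corner}
\begin{aligned}
&|z_1-z_2-h^3|\le\tau h^3,&&|p_1-p_2|\le\tau h,\\
&|z_2-z_3|\le\tau h^3,&&|p_2-p_3-\lambda_0h|\le\tau h,
\end{aligned}
\end{equation}
and $|p_2-\lambda_0|\le\tau h$.

{\it Step 3: $\tau$ is bounded away from zero}

Suppose that $\tau$ and $h$ are small. Then $0<p_3<p_2\le p_1\le1$, with $p_2-p_3\ge ch$ and $p_1-p_3\le Ch$. Since $Q$ is continuous, $z_i=\eps Q(p_i)$ if $p_i<1$, while $z_i\ge\eps\sup Q$ if $p_i=1$. Put $y=1-p_3$. From (\ref{corner}) and $\eps=h^{3+\xi}$ we get
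\[
\tau h^3\ge z_2-z_3\ge\eps\int_{p_3}^{p_2}Q'\ge c\,h^3(h/y)^{1+\xi}.
\]
For $\xi=-1$ this is impossible when $\tau$ is small. For $\xi>-1$ it forces $h/y$ to be small, so that $1-p_1\ge y/2$. Then
\[
(1-\tau)h^3\le z_1-z_2=\eps\int_{p_2}^{p_1}Q'\le C\tau h^3(h/y)^{1+\xi}\le C\tau^2h^3,
\]
which again is impossible for small $\tau$.

Hence $\tau\ge\tau_0>0$, with $\tau_0$ independent of $\eps$ and of $(e,f)$. For small $h$ this gives $\|w\|\ge ch^2=c\,\eps^{2/(3+\xi)}$.
\end{proof}

\section{Concluding remarks -- An outlook}\label{sec:5}

The linearized and adjoint equations of \cite{Gwi20} contain $M_\eps''$. If this coefficient is to be Lipschitz, Corollary \ref{choice} shows that the triangular density has the best possible order. It guarantees a state error $\eta$ with $\eps\asymp\eta^{5/4}$. Square root smoothing needs $\eps\asymp\eta^{7/4}$, and the classical estimate asks for $\eps\asymp\eta^2$.

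Our lower bounds concern the worst case in a Sobolev class, and particular loads can converge faster. For $\nu>1/2$ we have proved the upper bound only for densities of index $\xi>-1/(2\nu)$. The upper bound also relies on lifting a Lipschitz function of the multiplier to an element of $V$. This step fails for Bingham flow, where $\gamma$ is the gradient, and we leave the corresponding formula for that problem open.

\end{document}
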